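\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Exact coarse graining and an area law for the cost of sampling\\
lattice systems with short and long range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of sampling an Ising-type system on a torus of $N=n^d$ sites, with a short range interaction, a Kac interaction of range $L$ and an arbitrary external field. The short range interaction is assumed to be strongly mixing on its own, uniformly in the field, which is automatic for $d=1$. The Kac potential and its gradient decay exponentially. Its sign and strength are arbitrary, so the phase transition and pattern formation regimes are included. For large $L$, adding noise to the block spins gives an exact two-level decomposition whose coarse Hamiltonian is exponentially local and whose reconstruction has a uniform spectral gap. We obtain a sampler with total variation error $\eps$ and cost $\exp\{C(n/L)^{d-1}\log^2(N/\eps)\}$. Under the randomized exponential time hypothesis, this exponent is optimal up to the constant for one explicit potential in each dimension, for worst-case fields and $L=n^{k/(k+1)}$ with $k$ large. In one dimension the worst-case cost is then $N^{\Theta(\log N)}$. We also give an upper bound for tails $|x|^{-\alpha}$, $\alpha>d$, with a higher power of the logarithm, and one for fixed coverage away from $0$ and $1$, with exponential decay, bounded fields and $L\ge\log^2n$.
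\end{abstract}

\section{Introduction}\label{intro}

The aim of this work is to determine how much coarse graining can reduce the cost of sampling lattice systems with competing short and long range interactions, when the output must be a microscopic sample with small total variation error. For such systems Kalligiannaki, Katsoulakis, Plech\'a\v{c} and Vlachos \cite{KKPV} proposed to factor the Gibbs measure into a coarse measure and a reconstruction, and identified efficient reconstruction as the central difficulty. Their two-level chain makes each step cheaper, and they prove that its spectral gap is comparable to that of the Metropolis chain. It therefore inherits metastability, which makes the mixing time exponential in $N$ already in the low temperature Curie--Weiss model \cite{LP}. This leaves open the total cost of a sample in the phase transition and pattern formation regimes for which the method was designed.

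Our starting point is an exact decomposition of the Gibbs measure,
\begin{equation}\label{decomp}
\mu(\sigma)=\sum_{\xi}\bar\mu(\xi)\,\nu(\sigma\mid\xi),
\end{equation}
where $\xi$ is the vector of block spins plus independent integer noise. The side of a cell is a small fixed fraction of the range $L$, and the variance of the noise is proportional to the cell volume. A sample is produced in two steps.
\begin{enumerate}
\item Sample $\xi$ from $\bar\mu$. The exact coarse Hamiltonian has effective range $O(\log N)$ cells, so a transfer matrix on the coarse lattice does this without crossing free energy barriers.
\item Sample $\sigma$ from $\nu(\cdot\mid\xi)$ by single spin updates. These have a uniform spectral gap for every $\xi$, however strong the long range interaction is.
\end{enumerate}
Let $R=n/L$. If the short range part alone is strongly mixing and the Kac potential decays exponentially, in the sense of (S) and (L) below, the cost for error $\eps$ is at most
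\begin{equation}\label{area}
\exp\big\{C\,R^{d-1}\log^2(N/\eps)\big\}.
\end{equation}
We call this an area law, since the exponent is proportional to a cross-section of the system measured in units of $L$. The $n^{d-1}$ short range bonds that cross this section do not appear in it. Under the randomized exponential time hypothesis, neither the area factor nor the square of the logarithm can be improved for this class of systems. In particular, one-dimensional systems in the class can be sampled in quasi-polynomial time at every temperature but not, in general, in polynomial time.

Coarse-grained Monte Carlo methods for lattice systems go back to \cite{KMV}, and the Metropolis correction to \cite{KKP}. Cluster expansions of the coarse Hamiltonian are given in \cite{KPRT} for short and long range interactions under a smallness condition, and in \cite{BCO} for strongly mixing short range systems. To our knowledge, the best previous guarantees at all temperatures are the following. For compactly supported potentials, the microscopic transfer matrix costs $\exp\{O(n^{d-1}L)\}$. For smooth potentials and no short range part, the low-rank sampler of Koehler, Lee and Risteski \cite{KLR} costs $N^{O(R^d)}$, a volume law. For $d=1$ and $L=\sqrt n$ both are exponential in $\sqrt n$, while \eqref{area} is quasi-polynomial. A quasi-polynomial algorithm for long range chains, including quantum ones, is given in \cite{AKKK}. It relies on control of the interaction energy across a cut, which for a Kac chain is of order $L$.

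Several of our tools are borrowed. Adding Gaussian noise is a form of the Hubbard--Stratonovich transformation, used in related ways in \cite{BB,KLR}. The gap estimate combines the finite-size argument of Knabe \cite{Kn} with the Bochner method \cite{BCDP}; see \cite{GSZ,Wang} for recent related gap criteria. The combination is what allows a short range interaction that is not small. Near-critical Curie--Weiss gadgets appear in the hardness proof of \cite{GSV}, where each stores one bit. Ours store about $\log L$ bits each. The reduction uses two-phase routing \cite{VB}, and lower bounds of area type for constraint problems on grids are known from \cite{MS}.

Section~\ref{systems} describes the systems and the assumptions. Section~\ref{twolevel} constructs \eqref{decomp} and proves its two properties. Section~\ref{complexity} contains the main results: the upper bound, Theorem~\ref{upper}, and the lower bound, Theorem~\ref{lower}. Sections~\ref{algebraic} and \ref{coverage} treat algebraic decay and fixed coverage, which both occur in the simulations of \cite{KKPV}.

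\section{Lattice systems with two interaction scales}\label{systems}

Let $\Lambda=(\Z/n\Z)^d$, $N=n^d$ and $\sigma\in\{-1,1\}^\Lambda$. Lattice gases reduce to this case by an affine change of variables. We write $|x|$ for the sup-norm, on $\R^d$ or on the torus. For an integer $1\le L\le n$ put $R=n/L$. With the inverse temperature absorbed in the interactions, the Gibbs measure is
\begin{equation}\label{gibbs}
\mu(\sigma)\propto\exp\Big\{\frac12\sum_{x\ne y}(K+J)(x-y)\sigma_x\sigma_y+\sum_xh_x\sigma_x\Big\},\qquad
J(x)=L^{-d}\sum_{z\in\Z^d}V\Big(\frac{x+nz}{L}\Big).
\end{equation}
We call it the Ising measure with couplings $K+J$ and field $h$, and regard $K$ and $J$ as symmetric matrices. Diagonal entries do not affect the measure.

For an Ising measure $\nu$ let $D_xf=f-\E_\nu[f\mid\sigma_z,\,z\ne x]$. This is an orthogonal projection in $L^2(\nu)$. The heat-bath dynamics has generator $-\Ll$ and Dirichlet form $\Ee$, where
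\[
\Ll=\sum_xD_x,\qquad \Ee(f)=\langle f,\Ll f\rangle=\sum_x\|D_xf\|^2 .
\]
The \emph{gap} of $\nu$ is the least nonzero eigenvalue of $\Ll$. Our assumptions are:
\begin{description}
\item[(S)] $K$ is even and vanishes for $|x|>S$. There is $\gamma\in(0,1]$ such that, on every cube of $\Z^d$ and for every field, the Ising measure with couplings $K$ has gap at least $\gamma$.
\item[(L)] $V\in C^1(\R^d)$ is even and $|V(x)|+|\nabla V(x)|\le C_Ve^{-c_V|x|}$ for some $C_V,c_V>0$.
\end{description}
Assumption (L) places no restriction on the sign or size of $V$. It covers the difference of Gaussians used for nanopatterns in \cite{KKPV}. It also covers the Curie--Weiss interaction: take $L=n$ and let the integer translates of $V$ sum to a constant.

Assumption (S) follows from strong spatial mixing with constants independent of the field, by the block dynamics argument \cite{Mar}. That argument also needs the gap on a block of fixed size, which is bounded below uniformly in the field by comparison with a product measure. Thus (S) holds for every finite range $K$ when $d=1$, and whenever $\sum_x|K(x)|<1$. It holds for the nearest-neighbour ferromagnet at every temperature above its own critical one, where strong spatial mixing uniformly in the field is proved in \cite[Corollary 1.8]{DSS}.

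The dimension $d$ and the functions $K,V$ are fixed, with values computable in time polynomial in the number of digits. Constants $C,c>0$ depend only on them and may change from line to line. The input of a sampler is $n>2S$, $L$, a rational field $h$ of size polynomial in $N$, and a total variation error $\eps\le1/2$. We put $\ell=\log(N/\eps)$.

We will use one standard fact. An Ising measure with gap at least $c$, whose couplings have absolute row sums at most $N^C$, can be sampled with error $\eps$ in time polynomial in $N$ and $\log(1/\eps)$. Indeed, the chain $I-\Ll/N$ is positive semidefinite with gap at least $c/N$, and we may start it from the configuration aligned with the field, whose probability is at least $\exp(-N^{O(1)})$.

\section{An exact two-level decomposition}\label{twolevel}

Let $\theta\in(0,1/2]$ and $q=\lfloor\theta L\rfloor\ge1$. Divide each coordinate circle into $\bar n=\lfloor n/q\rfloor$ intervals with lengths in $[q,2q)$. This partitions $\Lambda$ into cells $C_k$, $k\in(\Z/\bar n\Z)^d$. Let $\Pi$ be the orthogonal projection of $\R^\Lambda$ onto the functions that are constant on cells. By (L) we can fix an integer $\lambda\ge1$ with $\sum_x|J(x)|\le\lambda$ for all $n$ and $L$. The coarse variables are
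\[
\xi_k=\sum_{x\in C_k}\sigma_x+\zeta_k,\qquad
\mathbb P(\zeta_k=j)\propto e^{-\lambda j^2/(2|C_k|)},\quad j\in\Z,
\]
where the $\zeta_k$ are independent of each other and of $\sigma\sim\mu$.

Put $W=J-\lambda\Pi$. For $\phi\in\R^\Lambda$ let $\nu_\phi$ be the Ising measure with couplings $K+W$ and field $h+\phi$. Write $\E_\phi$ for its expectation and $F(\phi)$ for the logarithm of its partition function. Expanding the square in the joint law of $(\sigma,\xi)$ gives \eqref{decomp}, with
\begin{equation}\label{coarse}
\nu(\cdot\mid\xi)=\nu_{\phi(\xi)},\qquad
\bar\mu(\xi)\propto\exp\Big\{F(\phi(\xi))-\sum_k\frac{\lambda\xi_k^2}{2|C_k|}\Big\},\qquad
\phi(\xi)=\frac{\lambda\xi_k}{|C_k|}\ \text{ on }C_k .
\end{equation}
Given an integer $\rho\ge1$, let $\phi^{(k)}$ equal $\phi$ on the cells $C_l$ with $|l-k|\le\rho$, and zero elsewhere. The local terms of the coarse Hamiltonian are
\begin{equation}\label{Uk}
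U_k(\phi)=\int_0^1\sum_{x\in C_k}\phi_x\,\E_{s\phi^{(k)}}[\sigma_x]\,ds .
\end{equation}

\begin{thm}\label{exact}
Assume {\rm(S)} and {\rm(L)}. There are $\theta$ and $L_0$ such that the following hold for all $L_0\le L\le n$, all $h,\phi\in\R^\Lambda$ and all $\rho\ge1$.
\begin{enumerate}
\item[(i)] The gap of $\nu_\phi$ is at least $\gamma/2$.
\item[(ii)] $|\E_\phi\sigma_x-\E_{\phi^{(k)}}\sigma_x|\le CN\|\phi\|_\infty e^{-c\rho}$ for $x\in C_k$.
\item[(iii)] $|F(\phi)-F(0)-\sum_kU_k(\phi)|\le CN^2\|\phi\|_\infty^2e^{-c\rho}$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark.} The matrix $W$ is not small. Conditioning on $\xi$ removes the large positive eigenvalues of $J$, but leaves of order $R^d$ large negative ones. The point of (i) is that these do no harm, because the individual entries of $W$ are small.

\medskip
The proof rests on three lemmata. Let $\partial_xf$ be half the difference between the values of $f$ at $\sigma_x=1$ and at $\sigma_x=-1$. Let $m_x$ be the conditional mean of $\sigma_x$ given the other spins, and put $g_x=(1-m_x^2)\partial_xf$. Then $D_xf=(\sigma_x-m_x)\partial_xf$ and $\|g_x\|\le\|D_xf\|$.

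\begin{lem}\label{twospin}
In any Ising measure, if the coupling $t$ between $x\ne y$ satisfies $|t|\le1$, then
\[
\langle D_xf,D_yf\rangle\ge-t\langle g_x,g_y\rangle-C_0t^2\big(\|D_xf\|^2+\|D_yf\|^2\big),
\]
where $C_0$ is an absolute constant.
\end{lem}

\begin{proof}
Condition on all other spins. The law of $(u,v)=(\sigma_x,\sigma_y)$ is $p_t=Z_t^{-1}e^{au+bv+tuv}$ for some $a,b\in\R$. Since $u-m_x=ue^{-u(a+tv)}/\cosh(a+tv)$, and similarly for $v-m_y$,
\[
p_t\,D_xf\,D_yf=\frac{e^{-tuv}}{Z_t\cosh(a+tv)\cosh(b+tu)}\;uv\,\partial_xf\,\partial_yf .
\]
The first two $t$-derivatives of the logarithm of the fraction are bounded by absolute constants. The first derivative at $t=0$ is $-(u+\tanh a)(v+\tanh b)$. Let a superscript $0$ denote values at $t=0$. Using $(u-\tanh a)(u+\tanh a)=1-\tanh^2a$, we get pointwise
\[
p_t\,D_xf\,D_yf=p_0\,D^0_xf\,D^0_yf-t\,p_0\,g^0_xg^0_y+O(t^2)\,p_t\,|D_xf\,D_yf| .
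\]
The first term has a nonnegative sum over $(u,v)$, because $p_0$ is a product measure and so $D^0_x,D^0_y$ are commuting projections. In the second term, $p_0g_x^0g_y^0=(1+O(t))p_tg_xg_y$ uniformly in $a,b$. Sum over $(u,v)$, average over the other spins and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{gap}
Assume {\rm(S)}. There are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $W$ is any symmetric matrix with $W\preceq\frac\gamma4I$ and $\max_x\sum_yW_{xy}^2\le\delta^2$, then the Ising measure with couplings $K+W$ and any field has gap at least $\gamma/2$.
\end{lem}

\begin{proof}
Let $b>S$ be an integer and $n>2b+2S$. Let $B$ be a cube of side $b$, and condition on the spins outside it. The conditional law has density between $e^{-\delta b^{2d}}$ and $e^{\delta b^{2d}}$ with respect to an Ising measure on $B$ with couplings $K$. The variance and each $\|D_xf\|^2$ are minima of integrals of squares, so they change by at most the same factors. The conditional gap is thus at least $\gamma'=\gamma e^{-2\delta b^{2d}}$, and
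\[
\Big\|\sum_{x\in B}D_xf\Big\|^2\ge\gamma'\sum_{x\in B}\|D_xf\|^2 .
\]
Sum over all translates of $B$ and divide by $b^d$. With $\omega_{xy}=\prod_i(1-|x_i-y_i|/b)_+$, this gives $\sum_{x,y}\omega_{xy}\langle D_xf,D_yf\rangle\ge\gamma'\Ee(f)$. Hence
\[
\|\Ll f\|^2\ge\gamma'\Ee(f)+\sum_{x\ne y}(1-\omega_{xy})\langle D_xf,D_yf\rangle .
\]
For $|x-y|\le S$ we have $1-\omega_{xy}\le dS/b$. These pairs contribute at least $-dS(2S+1)^db^{-1}\Ee(f)$.

For $|x-y|>S$ the coupling is $W_{xy}$ and Lemma~\ref{twospin} applies. The matrix $W'_{xy}=(1-\omega_{xy})W_{xy}1_{|x-y|>S}$ differs from $W$ only where $|x-y|<b$. Therefore $W'\preceq(\gamma/4+(2b)^d\delta)I$, and
\[
\sum_{x,y}W'_{xy}\langle g_x,g_y\rangle\le(\gamma/4+(2b)^d\delta)\,\Ee(f).
\]
Altogether,
\[
\|\Ll f\|^2\ge\Big[\gamma e^{-2\delta b^{2d}}-\frac{dS(2S+1)^d}{b}-\frac\gamma4-(2b)^d\delta-2C_0\delta^2\Big]\Ee(f).
\]
Choose $b$ large and then $\delta$ small, so that the bracket is at least $\gamma/2$. Applying the inequality to eigenfunctions of $\Ll$ proves the lemma.
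\end{proof}

The next lemma is the usual passage from a gap to decay of correlations, with the dependence on $L$ made explicit.

\begin{lem}\label{decay}
Let an Ising measure have gap at least $\gamma/2$, and let $\mathsf C_{xz}$ be the absolute values of its couplings. If $\max_x\sum_z\mathsf C_{xz}e^{\kappa|x-z|/L}\le A$, where $\kappa>0$ and $A\ge1$, then
\[
|\Cov(\sigma_x,\sigma_y)|\le\frac3\gamma\exp\Big\{-\frac{\gamma\kappa|x-y|}{4AL}\Big\}.
\]
\end{lem}

\begin{proof}
We have $\Cov(\sigma_x,\sigma_y)=\int_0^\infty\langle D_y\sigma_y,e^{-t\Ll}\sigma_x\rangle\,dt$. By the gap, the modulus of the integrand is at most $e^{-\gamma t/2}$. It is also at most $\|\partial_ye^{-t\Ll}\sigma_x\|_\infty$.

Run two heat-bath dynamics from configurations that differ only at $y$, with common clocks and optimally coupled updates. The probabilities $p_z(t)$ of disagreement at $z$ satisfy $p'\le\mathsf Cp$. With $r=\kappa|x-y|/L$, it follows that
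\[
\|\partial_ye^{-t\Ll}\sigma_x\|_\infty\le(e^{t\mathsf C})_{xy}\le e^{At-r}.
\]
Use this bound for $t\le r/(2A)$ and the first bound for larger $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
The entry $(\Pi J\Pi)_{xy}$ is the average of $J$ over the pair of cells containing $x$ and $y$. By (L) it differs from $J(x-y)$ by at most $C\theta L^{-d}e^{-c|x-y|/L}$, with $C,c$ independent of $\theta$. So $\|J-\Pi J\Pi\|\le C\theta$. Since $\Pi J\Pi\preceq\lambda\Pi$, we get $W\preceq C\theta I\preceq\frac\gamma4I$ for a small $\theta$, which we now fix. Also $\sum_yW_{xy}^2\le Cq^{-d}\le\delta^2$ for $L\ge L_0$. Lemma~\ref{gap} gives (i).

Lemma~\ref{decay} now applies to every $\nu_\phi$, with constant $\kappa$ and $A$. The derivative of $\E_\phi\sigma_x$ in $\phi_y$ is $\Cov_\phi(\sigma_x,\sigma_y)$. The fields $\phi$ and $\phi^{(k)}$ differ only at distance at least $\rho q\ge c\rho L$ from $C_k$. Integrating along the segment between them gives (ii). Finally, (iii) follows from (ii) and $F(\phi)-F(0)=\int_0^1\sum_x\phi_x\E_{s\phi}\sigma_x\,ds$.
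\end{proof}

\section{Computational complexity}\label{complexity}

\subsection{The area law}

\begin{algorithm}[Two-level sampler]\label{alg}
Take $\rho=\lceil C\ell\rceil$ and restrict to $|\xi_k|\le C\ell|C_k|$, with $C$ large.
\begin{description}
\item[Step 1] For every $k$ and every value of $(\xi_l)_{|l-k|\le\rho}$, compute a Monte Carlo estimate $\tilde U_k(\xi)$ of $U_k(\phi(\xi))$.
\item[Step 2] Use a transfer matrix to sample $\xi$ with weight $\exp\sum_k\{\tilde U_k(\xi)-\lambda\xi_k^2/(2|C_k|)\}$.
\item[Step 3] Sample $\sigma$ from $\nu_{\phi(\xi)}$ by the heat-bath dynamics.
\end{description}
\end{algorithm}

\begin{thm}\label{upper}
Assume {\rm(S)} and {\rm(L)}. For all $1\le L\le n$ and every field $h$, the measure $\mu$ can be sampled with total variation error $\eps$ in time
\[
\exp\{CR^{d-1}\log^2(N/\eps)\}.
\]
\end{thm}

\begin{proof}
Suppose first that $L\ge L_0$, and use Algorithm~\ref{alg}.

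\emph{Accuracy.} For integers $t\ge0$ we have $\mathbb P(|\zeta_k|\ge t)\le2e^{-\lambda t^2/(2|C_k|)}$. So the restriction on $\xi$ discards probability at most $\eps/10$. On the remaining set $\|\phi(\xi)\|_\infty\le C\ell$, and the error in Theorem~\ref{exact}(iii) is at most $\eps/20$.

By \eqref{Uk}, $U_k$ is the mean of a random variable bounded by $CN\ell$. By Theorem~\ref{exact}(i), this variable can be simulated in polynomial time with negligible bias. Hoeffding's inequality gives an estimate within $\eps/(20N)$, with failure probability $\beta$, in time $(N/\eps)^C\log(1/\beta)$. Take $\beta$ to be $\eps/10$ divided by the number of table entries. If no estimate fails, the logarithm of the weight in Step 2 is within $\eps/10$ of that in \eqref{coarse}, up to an additive constant. Run Step 3 with error $\eps/10$. By \eqref{decomp} the total error is less than $\eps$.

\emph{Cost.} Group the cells into $\bar n\le CR$ slices according to $k_1$. A slice has at most $\mathcal N=\exp(C\ell R^{d-1})$ configurations. Each $\tilde U_k$ depends on at most $2\rho+1$ cyclically consecutive slices, so there are at most $N\mathcal N^{2\rho+1}$ table entries.

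If $\bar n\le4\rho$, enumerate all $\xi$. Otherwise reveal the slices in order, and keep as the \emph{state} the first $2\rho$ slices together with the latest $2\rho$. Include each term of the weight when its last slice is revealed. It is then a function of the state and the new slice. A backward recursion computes the total weight of all continuations of each state, and a forward pass samples the slices from their conditional laws. This takes $N\mathcal N^{O(\rho)}$ operations on positive numbers, so floating point arithmetic with $O(\rho\log\mathcal N)$ digits suffices. As $\rho\log\mathcal N\le CR^{d-1}\ell^2$, the bound follows.

If $L<L_0$, truncating $J$ at distance $C\ell$ changes the energy by at most $\eps/10$. The same recursion, applied directly to the spins, costs $\exp(Cn^{d-1}\ell)$, and $n\le L_0R$.
\end{proof}

\subsection{Optimality}

We use the randomized exponential time hypothesis (ETH). By the sparsification lemma \cite{IPZ} it can be stated as follows: there is $c_*>0$ such that no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_*m})$.

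\begin{thm}\label{lower}
Assume the randomized ETH and let $d\ge1$. There are a smooth potential $V$ satisfying {\rm(L)} and constants $c,k_0>0$ such that the following holds for $K=0$ and every integer $k\ge k_0$. No algorithm samples $\mu$ with total variation error $1/4$, for all integers $R$, $L=R^k$, $n=RL$ and all fields $h$, in time
\[
O\big(\exp\{cR^{d-1}\log^2N\}\big).
\]
\end{thm}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The potential, and hence the temperature, is fixed. The formula is encoded in the field alone.
\item The two logarithms have the same origin as in Theorem~\ref{upper}. A critical region of diameter $L$ holds a number with about $\log L$ digits, and can pass it to a region about $\log L$ interaction lengths away.
\item This is a worst-case statement. The potential is built for the purpose and is not isotropic for $d\ge2$, and the fields are strong. We make no claim of hardness for other potentials or for constant fields.
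\end{enumerate}

We first encode a formula in a quartic lattice Hamiltonian, and then realize that Hamiltonian as a coarse-grained free energy. In this subsection $C$ depends only on $d$. We put $A_1=104d^2$ and, for an integer $w\ge1$, $\Delta=4^{-w-2}$. The first lemma is proved in Appendix~\ref{encoding}.

\begin{lem}\label{encode}
Let $G$ be an integer with $w^{d+1}\le G\le2^w$. From a 3-CNF formula with at most $w^{d+1}G^{d-1}$ clauses one can compute, in time polynomial in $G$, a polynomial
\[
\Ff(x)=\sum_a(x_a^4+c_ax_a^2+l_ax_a)+\sum_{\{a,b\}}c_{ab}x_ax_b+c_0,
\]
with variables indexed by a subset of $\{1,\dots,A_1wG\}^d$, that has the following properties.
\begin{enumerate}
\item[(i)] The coefficients are integers of modulus at most $e^{Cw}$, and $c_{ab}=0$ for $|a-b|>2A_1w$.
\item[(ii)] $\Ff(x)\ge0$ and $\Ff(x)\ge\sum_a(x_a^4/2-1)$.
\item[(iii)] If the formula is satisfiable, then $\Ff(x^*)\le\Delta/8$ for some $x^*$ with $\|x^*\|_\infty\le1$.
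\item[(iv)] If $\Ff(x)\le\Delta$, then the signs of specified coordinates of $x$ form a satisfying assignment.
\end{enumerate}
\end{lem}

We now define the potential. A \emph{type} is a pair $(v,s)$ with $v\in\Z^d\setminus\{0\}$ and $s=\pm1$. Let $\iota$ number $0,1,-1,2,\dots$ as $1,2,3,4,\dots$. For each type put
\[
j=(\iota(4v_1+s),\iota(v_2),\dots,\iota(v_d)),\qquad
p_{v,s}=4e_1+(4^{-j_1},\dots,4^{-j_d}),\qquad r_v=\tfrac18\,4^{-11|v|}.
\]
The vector $j$ determines the type, and $|j|\le11|v|$. Let $\chi$ be a standard smooth even cutoff, equal to $1$ on $[-1,1]^d$ and to $0$ outside $(-2,2)^d$. Define
\begin{equation}\label{hardV}
V(x)=2\chi\Big(\frac x{10}\Big)+\sum_{v,s}s\,r_v^2\Big[\chi\Big(\frac{x-32v-2p_{v,s}}{r_v}\Big)+\chi\Big(\frac{x+32v+2p_{v,s}}{r_v}\Big)\Big].
\end{equation}
The sum is locally finite, and the terms indexed by $v$ and their gradients are $O(r_v)$. Hence $V$ is smooth and satisfies (L).

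Let $R$ be a multiple of $32$ and $Q=L^d$. Measure lengths in units of $L$. The \emph{island} $a\in(\Z/\frac R{32}\Z)^d$ is the translate by $32a$ of the following \emph{boxes}: the body $[0,1)^d$ and, for every type, an in-port $p_{v,s}+[0,r_v)^d$ and an out-port $-p_{v,s}+[0,r_v)^d$.

\begin{lem}\label{geometry}
The boxes are disjoint. Two sites of the same island have coupling $2/Q$. A site in the out-port $(v,s)$ of $a$ and a site in the in-port $(v,s)$ of $a+v$ have coupling $sr_v^2/Q$. All other couplings between island sites vanish.
\end{lem}

\begin{proof}
If positive integers $i,j,k$ are not all equal, then $|4^{-i}+4^{-k}-2\cdot4^{-j}|\ge\frac124^{-\min(i,j,k)}$. To see this, consider separately $\min(i,k)<j$ and $\min(i,k)\ge j$. So for three types that are not all equal, with positions $p,p',p''$ and sides $r,r',r''$,
\begin{equation}\label{noAP}
|p'+p''-2p|\ge4\max(r,r',r'').
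\end{equation}
Taking $p''=p$ shows that the ports are disjoint.

An island has diameter less than $9$. Thus the first term of \eqref{hardV} equals $2$ within an island and $0$ between islands. Suppose that $y-x$ lies in the support of the bump centred at $32v+2p_{v,s}$. Then the islands of $y$ and $x$ differ by $v$. The first coordinate of $y-x-32v$ exceeds $7$, so $y$ is in an in-port and $x$ is in an out-port. By \eqref{noAP} both ports have type $(v,s)$, and in that case the cutoff equals $1$. The mirror bump exchanges $x$ and $y$.
\end{proof}

\begin{lem}\label{realize}
There is $\vartheta>0$ such that the following holds for $w=\lfloor\vartheta\log L\rfloor$ and $L$ large. Let $\Ff$ be as in Lemma~\ref{encode}, with $A_1wG\le R/32$. In time polynomial in $N$ one can compute a field $h$ and a linear map $x(\sigma)$ such that, if the formula is satisfiable,
\[
\mu\big(\Ff(x(\sigma))\le\Delta\big)\ge0.99 .
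\]
\end{lem}

\begin{proof}
Put $\tau=1/\lceil Q^{1/6}\rceil$ and $E=Q\tau^4/24$. We choose a set of \emph{active} sites.

For each pair with $c_{ab}\ne0$, fix an orientation and let $v=b-a$ and $s_{ab}=-\mathrm{sign}\,c_{ab}$. Activate
\[
n_{ab}=\big\lfloor Q\tau r_v^{-1}\sqrt{|c_{ab}|/24}\big\rfloor
\]
sites in the out-port $(v,s_{ab})$ of $a$, and as many in the in-port $(v,s_{ab})$ of $b$. Then, for each variable $a$, activate sites of the body until the island has
\[
Q_a=\lfloor Q/2-Q\tau^2c_a/12\rfloor
\]
active sites in all. This is possible for small $\vartheta$: each port used has at least $Qe^{-Cw}$ sites, while $\sum n_{ab}\le Q\tau e^{Cw}$.

Give every inactive site the field $N$. With probability $1-o(1)$ all inactive spins equal $1$, and we condition on this event. Give an active site $x$ of island $a$ the field
\[
h_a-\sum_{y\text{ inactive}}J(x-y),\qquad h_a=-El_a/(Q_a\tau),
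\]
rounded to precision $N^{-2}$.

Let $e$ range over the boxes with $n_e>0$ active sites. There are at most $e^{Cw}$ of them. Let $m_e$ and $m_a$ be the averages of the active spins in box $e$ and in island $a$, and set $x_a=m_a/\tau$. Put $\kappa_{ab}=r_v^2n_{ab}/Q\le\tau e^{Cw}\le1/2$. By Lemma~\ref{geometry} and Stirling's formula, the probability of an attainable vector $(m_e)$ is proportional to $\exp\{\Psi+O(e^{Cw}\log Q)\}$, where
\[
\Psi=-Ec_0+\sum_a\Big(\frac{Q_a^2}Qm_a^2+Q_ah_am_a\Big)-\sum_en_eI(m_e)+\sum_{\{a,b\}}s_{ab}n_{ab}\kappa_{ab}\,m_em_{e'} .
\]
Here $e,e'$ in the last sum are the two ports of the pair, and
\[
I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)=\tfrac{m^2}2+\tfrac{m^4}{12}+\cdots
\]
has nonnegative Taylor coefficients. The parameters were chosen so that $Q_ah_a\tau=-El_a$ and, up to errors $O(E\tau e^{Cw})$,
\begin{equation}\label{match}
\Big(\frac{Q_a^2}Q-\frac{Q_a}2\Big)\tau^2=-Ec_a,\qquad
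\frac{Q_a\tau^4}{12}=E,\qquad
s_{ab}n_{ab}\kappa_{ab}\tau^2=-Ec_{ab}.
\end{equation}

We bound $\Psi$ from above. For a box $e$ of island $a$ let $d_e=m_e-m_a$. Since $I''\ge1$,
\[
\sum_{e\subset a}n_eI(m_e)\ge Q_aI(m_a)+\frac12\sum_{e\subset a}n_ed_e^2 .
\]
Since $\kappa_{ab}\le1/2$,
\[
\kappa_{ab}|m_em_{e'}-m_am_b|\le\kappa_{ab}^2(m_a^2+m_b^2)+\tfrac12(d_e^2+d_{e'}^2).
\]
Each port belongs to one pair, so the terms in $d_e^2$ are absorbed. Moreover $n_{ab}\kappa_{ab}^2\tau^2\le E\tau e^{Cw}$. Using $I(m)\ge m^2/2+m^4/12$, \eqref{match} and Lemma~\ref{encode}(ii), we obtain
\begin{equation}\label{Psiup}
\Psi\le-E\Ff(x)+E\eta\,(1+\Ff(x)),\qquad\eta=\tau e^{Cw}.
\end{equation}

For a lower bound, take $m_e=\tau x^*_a$ in every box of island $a$. The remainder $O(m^6)$ in $I$ contributes $O(E\tau^2e^{Cw})$. Rounding each box sum to an attainable value changes $\Psi$ by $O(1)$ per box. After enlarging the constant in $\eta$, some attainable vector therefore has
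\begin{equation}\label{Psilow}
\Psi\ge-E\Ff(x^*)-E\eta\ge-E\Delta/8-E\eta .
\end{equation}

There are $\exp\{O(e^{Cw}\log Q)\}$ vectors $(m_e)$, and $E\tau$ is of order $Q^{1/6}$. So we may also assume that this count and the Stirling errors together contribute a factor of at most $e^{E\eta}$. Choose $\vartheta$ so small that $\eta\le\Delta/16$ for large $L$. Then \eqref{Psiup} gives $\Psi\le-\frac78E\Delta$ whenever $\Ff(x)>\Delta$. Comparing with \eqref{Psilow}, this event has conditional probability at most $e^{-E\Delta/2}$. That tends to zero, because $E\Delta\ge16E\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $k\ge k_0=2/\vartheta$. For a large multiple $R$ of $32$, put $L=R^k$, $w=\lfloor\vartheta\log L\rfloor$ and $G=\lfloor R/(32A_1w)\rfloor$. Then $w^{d+1}\le G\le2^w$. The number $w^{d+1}G^{d-1}$ lies between two positive multiples of $R^{d-1}\log^2N$, with constants depending only on $d$.

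Given a formula with a large number $m$ of clauses, take the least such $R$ with $w^{d+1}G^{d-1}\ge m$. Then $R^{d-1}\log^2N\le Cm$. In particular $N=e^{O(\sqrt m)}$, so the field of Lemma~\ref{realize} is computed in time $2^{o(m)}$.

Run the supposed sampler, read off the assignment in Lemma~\ref{encode}(iv), and accept if it satisfies the formula. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $0.99-1/4>2/3$. The running time is $O(e^{cCm})+2^{o(m)}$, which contradicts the randomized ETH when $c$ is small.
\end{proof}

\section{Kac potentials with algebraic decay}\label{algebraic}

An algebraic tail cannot be truncated at a logarithmic distance. We treat it on a hierarchy of dyadic levels, as in the fast multipole method \cite{GR}. The following result includes the decay $r^{-3/2}$ in $d=1$ considered in \cite{KKPV}, and dipolar repulsion $r^{-3}$ in $d=2$.

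\begin{thm}\label{tails}
Assume {\rm(S)}. Let $V\in C^1(\R^d)$ be even, and suppose that $V(x)-A_0|x|_2^{-\alpha}$ satisfies the bound in {\rm(L)} for $|x|\ge1$, with $\alpha>d$ and $A_0\in\R$ computable in polynomial time. For all $1\le L\le n$ and every field, $\mu$ can be sampled with error $\eps$ in time $\exp\{CR^{d-1}\log^{3d+1}(N/\eps)\}$.
\end{thm}

\begin{proof}
We may assume that $\ell$ is large. Let $p=\lceil C\ell\rceil$. Call an error negligible if it can be made smaller than any prescribed power of $\eps/N$ by enlarging this constant.

\emph{Splitting and ranks.} Put
\[
V_1(x)=\frac{A_0}{\Gamma(\alpha/2)}\int_0^1t^{\alpha/2-1}e^{-t|x|_2^2}\,dt,\qquad V_0=V-V_1 .
\]
The same integral over $(0,\infty)$ gives $A_0|x|_2^{-\alpha}$, so $V_0$ satisfies (L). The corresponding matrices $J_0,J_1$ have bounded absolute row sums.

Let $j_*=\lceil\log_2R\rceil$ and write $J_1=\sum_{j=0}^{j_*}J^{(j)}$. Here $J^{(j)}$ comes from $4^{-j-1}<t\le4^{-j}$ for $j<j_*$, and $J^{(j_*)}$ from $t\le4^{-j_*}$. Each $J^{(j)}$ is an entire function of $x$, bounded by $C$ for $|\mathrm{Im}\,x|\le4\cdot2^jL$. By Taylor expansion, on any cube of side at most $2^jL$ it is a polynomial of degree at most $p$, up to a negligible error. For $j<j_*$ it is also negligible at torus distances above $2^jLp$.

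Split the torus into two slabs along the first coordinate, and consider the block of $J^{(j)}$ between them. For $j<j_*$, only rows within distance $2^jLp$ of the two interfaces matter. They are covered by $CpR^{d-1}$ cubes of side $2^jL$. For $j=j_*$ one cube covers all rows. Each cube contributes rank at most $(p+1)^d$. So the block of $J_1$ is negligibly close to a matrix of rank
\begin{equation}\label{rank}
r\le CR^{d-1}\ell^{d+2}.
\end{equation}

\emph{Decomposition for $L\ge\ell^3$.} Use the cells of Theorem~\ref{exact} for $V_0$. Now let $\Pi$ project onto the space $\mathcal H$ of functions that, on each cell, are polynomials of degree at most $p$ in each variable. By Markov's inequality for derivatives, a polynomial of degree $p$ on an interval of length about $q\gg p^2$ keeps half its maximum modulus on at least $cq/p^2$ integer points. Hence
\[
\sum_y\Pi_{xy}^2=\Pi_{xx}\le(Cp^2/q)^d,\qquad\sum_y|\Pi_{xy}|\le Cp^d,
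\]
where the second bound follows from the first by the Cauchy--Schwarz inequality.

Fix a constant $\lambda\ge\|J_0\|+\|J_1\|+1$, and put $W=J_0-\lambda\Pi$ and $\Sigma=\Pi J_1\Pi+\lambda\Pi$. The difference $J-W-\Sigma=J_1-\Pi J_1\Pi$ is negligible, and we discard it. The new $\Pi$ dominates the old one, so $W\preceq\frac\gamma4I$. Also $p^2/q\le C/\ell$. Thus Lemma~\ref{gap} applies, and Lemma~\ref{decay} applies with $A=Cp^d$. Theorem~\ref{exact} therefore holds for this $W$, with $e^{-c\rho/p^d}$ in place of $e^{-c\rho}$. We take $\rho=\lceil C\ell^{d+1}\rceil$.

On $\mathcal H$ the spectrum of $\Sigma$ lies in $[1,2\lambda]$. Let $P$ be its inverse there. Given $\sigma$, let $\phi\in\mathcal H$ be Gaussian with mean $\Sigma\sigma$ and covariance $\Sigma$. Then $\sigma$ given $\phi$ has law $\nu_\phi$, and $\phi$ has density proportional to $\exp\{F(\phi)-\frac12\phi^TP\phi\}$. Use an orthonormal basis of $\mathcal H$ whose elements are supported on single cells. With negligible loss the coordinates of $\phi$ are bounded by $(N/\eps)^C$. On that set the joint log-density has Lipschitz constant $(N/\eps)^C$ in $\phi$. We may therefore restrict each coordinate to a grid of $e^{C\ell}$ points.

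\emph{The recursion.} Replace $F$ by tabulated local terms as in Theorem~\ref{upper}. This requires states of $C\rho R^{d-1}p^d\ell\le CR^{d-1}\ell^{2d+2}$ bits.

It remains to include the quadratic form. Let $\phi_i$ be the $i$th slice and $f_i=P_{>i,\le i}\,\phi_{\le i}$, with $f_0=0$. Then
\[
\tfrac12\phi^TP\phi=\sum_i\big(\tfrac12\phi_i^TP_{ii}\phi_i+\phi_i\cdot(f_{i-1})_i\big),\qquad
f_i=(f_{i-1})_{>i}+P_{>i,i}\,\phi_i .
\]
Since $P_{>i,\le i}=-(\Sigma_{>i,>i})^{-1}\Sigma_{>i,\le i}P_{\le i,\le i}$, the bound \eqref{rank} shows that $f_i$ is negligibly close to a fixed subspace of dimension $r$. This subspace is computed from the singular value decomposition. After each update, project onto it and round its $r$ coordinates to $C\ell$ bits. Restriction and projection are contractions, so the errors only add up and remain negligible. Appending the rounded $f_i$ to the state costs $Cr\ell\le CR^{d-1}\ell^{d+3}$ bits.

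\emph{The case $L<\ell^3$.} Apply the recursion directly to the spins, with $J_0$ truncated at distance $CL\ell$ and with $-J_1$ in place of $P$. The state has $Cn^{d-1}L\ell+Cr\ell$ bits.

In both cases the state has at most $CR^{d-1}\ell^{3d+1}$ bits, which proves the theorem.
\end{proof}

\section{Pattern formation at fixed coverage}\label{coverage}

The nanopatterns of \cite{KKPV} are equilibria at a fixed number of particles. In our variables this fixes $X=\sum_x\sigma_x$. The prescribed value may be exponentially unlikely for every chemical potential, so we cannot simply reject samples of $\mu$. Instead we let the chemical potential depend on the coarse configuration.

\begin{thm}\label{micro}
Assume {\rm(S)} and {\rm(L)}, and fix $h_0<\infty$ and $m_0<1$. Suppose that $\|h\|_\infty\le h_0$, $\log^2n\le L\le n$, $|X_0|\le m_0N$ and $X_0\equiv N\pmod2$. Then $\mu(\cdot\mid X=X_0)$ can be sampled with error $1/N$ in time $\exp\{CR^{d-1}\log^2N\}$, where $C$ also depends on $h_0$ and $m_0$.
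\end{thm}

\begin{proof}
Let $n$ be large. The noise is independent of $\sigma$, also under the conditioning. Up to an error $N^{-2}$ we may therefore restrict to $|\xi_k|\le2|C_k|$. Then $\phi=\phi(\xi)$ is bounded by $2\lambda$.

For a constant $t$, every conditional spin mean under $\nu_{\phi+t}$ is $\tanh(t+O(1))$. Also $0\le\frac d{dt}\E_{\phi+t}X\le N^2$. So for every $\xi$ the grid $\Tt=[-C,C]\cap N^{-2}\Z$ contains a point $t$ with $|\E_{\phi+t}X-X_0|\le1$. By Theorem~\ref{exact}(ii) we can tabulate an approximation $\tilde X_t(\xi)$ of $\E_{\phi+t}X$, with error at most $1$, as a sum of local terms with values in $N^{-2}\Z$. The set
\[
\Tt(\xi)=\{t\in\Tt:|\tilde X_t(\xi)-X_0|\le2\}
\]
is then nonempty.

Propose $(t,\xi)$ with weight
\[
1_{\{t\in\Tt(\xi)\}}\exp\Big\{F(\phi+t)-tX_0-\sum_k\frac{\lambda\xi_k^2}{2|C_k|}\Big\}.
\]
The recursion of Theorem~\ref{upper} does this with any prescribed error $N^{-C}$, if $t$ and the partial sum of $\tilde X_t$ are appended to the state. Draw $\sigma\sim\nu_{\phi+t}$ and accept it with probability $1_{\{X=X_0\}}/|\Tt(\xi)|$. On $\{X=X_0\}$ we have
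\[
e^{F(\phi+t)-tX_0}\nu_{\phi+t}(\sigma)=e^{F(\phi)}\nu_\phi(\sigma).
\]
Summing over $t\in\Tt(\xi)$ and comparing with \eqref{coarse}, the accepted pair $(\xi,\sigma)$ has the required law.

It remains to show that $\nu_{\phi+t}(X=X_0)\ge c/\sqrt N$ for $t\in\Tt(\xi)$. We use the Edwards--Sokal coupling \cite{ES} for $\mathsf J=K+W$. Given $\sigma$, open each pair with $\mathsf J_{xy}\sigma_x\sigma_y>0$ independently with probability $p_{xy}=1-e^{-2|\mathsf J_{xy}|}$. A closed pair has weight $e^{-|\mathsf J_{xy}|}$ whatever its spins. Hence, given the open pairs and the spins at non-isolated sites, the isolated spins are independent with bounded fields.

The open pairs are dominated by independent percolation with probabilities $p_{xy}$, and $\sum_yp_{xy}\le C$. In that percolation a site is isolated with probability at least $c$, and the isolation events at $x\ne y$ have covariance at most $p_{xy}$. So at least $cN$ sites are isolated with probability at least $3/4$. By Theorem~\ref{exact}(i), $\Var X\le2N/\gamma$. Thus the conditional mean of $X$ is within $C\sqrt N$ of $X_0$ with probability at least $3/4$. When both events occur, the local limit theorem for sums of independent Bernoulli variables \cite{Pet} gives conditional probability at least $c/\sqrt N$ to $\{X=X_0\}$.

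Each round therefore succeeds with probability at least $cN^{-5/2}$. It suffices to run $N^3$ rounds, each with error $N^{-5}$.
\end{proof}

\section{Conclusions}

For a strongly mixing short range interaction and an exponentially decaying Kac potential of large range, noisy block spins contain all the slow degrees of freedom. Given their values, the microscopic system has a uniform gap, and their own law is exponentially local. This gives a sampling cost $\exp\{O(R^{d-1}\log^2N)\}$ at constant error. Under the randomized ETH, no method has an exponent of smaller order on the whole class. We have not optimized the constants, and the sampler is meant as a complexity bound. It remains open whether the lower bound holds for the particular potentials used in simulations, or for constant fields.

\appendix
\section{Proof of Lemma~\ref{encode}}\label{encoding}

We construct a system of linear equations in $\pm1$ unknowns, called bits, and real unknowns. Each unknown is attached to a node of $\{1,\dots,G\}^d$. Put $B=w^{d+1}\le G$.

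\emph{Clauses.} Place the clauses at distinct nodes of $\{1,\dots,B\}\times\{1,\dots,G\}^{d-1}$. Give each clause one bit for each of its three variable occurrences, and two further bits $b,b'$. If $\beta_1,\beta_2,\beta_3$ are its literals, with $1$ meaning true, impose
\[
\beta_1+\beta_2+\beta_3=1+b+b'.
\]
This can be solved for $b,b'$ exactly when the clause is satisfied. We must also impose equality between consecutive occurrences of each variable. At most six of these equalities end at any node.

\emph{Routing.} Treat the equalities one at a time. For an equality between bits at nodes $u$ and $u'$, choose an intermediate node $z$. Put a new bit of kind $i$ at
\[
u^{(i)}=(z_1,\dots,z_i,u_{i+1},\dots,u_d),\qquad i=1,\dots,d.
\]
Require it to equal the preceding bit, at $u^{(i-1)}$, where $u^{(0)}=u$. Assign this new equality to the line through $u^{(i)}$ in direction $i$. Do the same from $u'$, using the same bit at $z$.

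Call a line full if it already carries at least $48dB$ equalities. Call a node full for kind $i$ if it has at least $48d$ bits of that kind. At most $6BG^{i-1}$ routes start at nodes with given $(u_{i+1},\dots,u_d)$. For uniformly random $z$, the $i$th line of the route is uniform among $G^{i-1}$ lines, and $u^{(i)}$ is uniform among $G^i$ nodes. Each is therefore full with probability at most $1/(8d)$. There are $4d$ such events for the two routes. So some $z$ avoids all of them, and we find it by enumeration. At the end, each line carries at most $50dB$ equalities and each node at most $54d^2$ bits.

\emph{Packing.} Split the equalities on each line into at most $50dw^d$ groups of size at most $w$. The equalities $b_i=b_i'$ of a group, numbered from $i=0$, all hold if and only if
\begin{equation}\label{pack}
\sum_i2^i(b_i-b_i')=0 .
\end{equation}
Let $T_j$ be the part of this sum that comes from bits at the $j$th node of the line. Put a real unknown $Y_j$ at that node for $1\le j<G$, set $Y_0=Y_G=0$, and replace \eqref{pack} by
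\begin{equation}\label{wire}
Y_j-Y_{j-1}=T_j,\qquad j=1,\dots,G .
\end{equation}
The clause equations and the equations \eqref{wire} are solvable exactly when the formula is satisfiable, and then $|Y_j|\le2^{w+1}$.

Each node has at most $54d^2+50d^2w^d\le(A_1w)^d$ unknowns. Replace the node by a cube of side $A_1w$ in $\Z^d$, and put its unknowns at distinct points. Each equation involves one node or two adjacent nodes, hence points at distance at most $2A_1w$.

\emph{The polynomial.} Represent a bit by a variable $x_a$. Represent a real unknown by $\Theta x_a$, where $\Theta=2^{C'w}$ for a large integer $C'=C'(d)$. Define
\[
\Ff(x)=\sum_{\text{bits}}(x_a^2-1)^2+\sum_{\text{real unknowns}}x_a^4+\sum_{\text{equations}}(\text{residual})^2 .
\]
Properties (i) and (ii) are immediate. At a solution of the system,
\[
\Ff\le(A_1wG)^d(2^{w+1}/\Theta)^4\le\Delta/8,
\]
which is (iii).

Finally, suppose that $\Ff(x)\le\Delta$. Then every residual has modulus at most $\sqrt\Delta=2^{-w-2}$, and every bit variable is within $\sqrt\Delta$ of its sign. Replace the bit variables by their signs. The residual of a clause equation is now at most $6\sqrt\Delta<1$. By summing \eqref{wire}, the left side of \eqref{pack} has modulus at most $(G+2^{w+1})\sqrt\Delta<1$. Both are integers, so both vanish. This proves (iv).\qed

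\begin{thebibliography}{99}\small

\bibitem{AKKK} R. Achutha, D. Kim, Y. Kimura, T. Kuwahara, Provably efficient simulation of 1D long-range interacting systems at any temperature, arXiv:2409.02819.

\bibitem{BB} R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, J. Funct. Anal. 276 (2019).

\bibitem{BCO} L. Bertini, E. N. M. Cirillo, E. Olivieri, Renormalization-group transformations under strong mixing conditions: Gibbsianness and convergence of renormalized interactions, J. Stat. Phys. 97 (1999).

\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, J. Funct. Anal. 232 (2006).

\bibitem{DSS} J. Ding, J. Song, R. Sun, A new correlation inequality for Ising models with external fields, Probab. Theory Related Fields 186 (2023); arXiv:2107.09243.

\bibitem{ES} R. G. Edwards, A. D. Sokal, Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm, Phys. Rev. D 38 (1988).

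\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c}, E. Vigoda, Critical window for approximate counting in dense Ising models, arXiv:2603.21406.

\bibitem{GR} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).

\bibitem{GSZ} H. Guo, D. A. Spielman, X. Zhang, Subgaussian vector balancing by an Ising model, arXiv:2610.18639.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001).

\bibitem{KKP} E. Kalligiannaki, M. A. Katsoulakis, P. Plech\'a\v{c}, Coupled coarse graining and Markov Chain Monte Carlo for lattice systems, arXiv:1006.3781.

\bibitem{KKPV} E. Kalligiannaki, M. A. Katsoulakis, P. Plech\'a\v{c}, D. G. Vlachos, Multilevel coarse graining and nano-pattern discovery in many particle stochastic systems, arXiv:1109.0459.

\bibitem{KMV} M. A. Katsoulakis, A. J. Majda, D. G. Vlachos, Coarse-grained stochastic processes and Monte Carlo simulations in lattice systems, J. Comput. Phys. 186 (2003).

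\bibitem{KPRT} M. A. Katsoulakis, P. Plech\'a\v{c}, L. Rey-Bellet, D. K. Tsagkarogiannis, Coarse-graining schemes for stochastic lattice systems with short and long-range interactions, arXiv:1003.1506.

\bibitem{Kn} S. Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets, J. Stat. Phys. 52 (1988).

\bibitem{KLR} F. Koehler, H. Lee, A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods, COLT 2022; arXiv:2202.08907.

\bibitem{LP} D. A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.

\bibitem{Mar} F. Martinelli, Lectures on Glauber dynamics for discrete spin models, Lecture Notes in Math. 1717, Springer, 1999.

\bibitem{MS} D. Marx, A. Sidiropoulos, The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems, SoCG 2014.

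\bibitem{Pet} V. V. Petrov, Sums of Independent Random Variables, Springer, 1975.

\bibitem{VB} L. G. Valiant, G. J. Brebner, Universal schemes for parallel communication, STOC 1981.

\bibitem{Wang} S. Wang, Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$, arXiv:2608.22159.

\end{thebibliography}
\end{document}
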